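\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\LB}{\mathcal{L}}
\newcommand{\Ln}{\mathbf{L}_n^\epsilon}
\newcommand{\Pn}{\mathbf{P}_n}
\newcommand{\Sn}{\mathbf{S}_n}
\newcommand{\dd}{\,\mathrm{d}}

\title{Filtering on Sampled Manifolds Without Eigenvector Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Signals on a manifold are usually filtered on a graph built from random sample points. Wang, Ruiz and Ribeiro bounded the resulting error by $O(\sqrt\epsilon+\sqrt{\log n/n})$ for Lipschitz frequency difference threshold filters, where $n$ is the number of points and $\epsilon\ge n^{-1/(d+4)}$ is the kernel parameter. Their argument matches the eigenpairs of the graph Laplacian with those of the Laplace-Beltrami operator. We give a short proof that needs no such matching. It compares one step of graph diffusion with one step of heat flow, and then uses the fact that a high-frequency signal decays faster than low graph frequencies can. The only imported estimates are the classical short-time heat kernel asymptotics and the inequalities of Hoeffding and Bernstein. The rate, the range of $\epsilon$ and the probability are unchanged, and no eigengap appears. Examples show that the normalizations we make explicit cannot be dropped.
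\end{abstract}

\section{Introduction}

Point clouds and other geometric data are often modeled as samples from a manifold. A convolutional filter on the manifold is a function of the Laplace-Beltrami (LB) operator $\LB$. In practice the same function is applied to the Laplacian $\Ln$ of a graph on the sample points, and one needs to know how much the output changes.

Wang, Ruiz and Ribeiro \cite[Theorem~3]{WRR} address this question for Gaussian graphs with $\epsilon\ge n^{-1/(d+4)}$ on a $d$-dimensional manifold. They consider $A_h$-Lipschitz filters that satisfy the $\alpha$-frequency difference threshold ($\alpha$-FDT) condition with $N$ cells and tolerance $\gamma=\Omega_2'\sqrt\epsilon/\alpha$. With $\Pn$ denoting sampling, their theorem states that, with probability at least $1-2n^{-2}$,
\begin{equation}\label{eq:source}
\|\mathbf h(\Ln)\Pn f-\Pn\mathbf h(\LB)f\|_{L^2(\mathbf G_n)}
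\le\Big(\frac{N\Omega_2'}{\alpha}+A_h\Omega_1\Big)\sqrt\epsilon+C_{gc}\sqrt{\frac{\log n}{n}}.
\end{equation}
The signal $f$ need not be smooth or bandlimited. The main difficulty is therefore to show that its infinitely many high frequencies do not leak into the low frequencies of the graph.

\medskip\noindent\textbf{Contributions.}
We derive \eqref{eq:source} from a single estimate for one diffusion step (Theorem~\ref{thm:step}). A scalar recursion turns this estimate into a bound on the leakage (Theorem~\ref{thm:leak}), and clipping the frequency response then gives the filter bound (Theorem~\ref{thm:main}). The proof uses no convergence of eigenvalues or eigenvectors, no eigengap, no Weyl law and no cell-by-cell decomposition of the filter. The FDT condition of \cite{WRR} can be read in two ways, and we cover both. We take $f$ bounded and state what each constant depends on. Section~\ref{sec:examples} shows that \eqref{eq:source} is false without these qualifications. For unbounded finite-energy signals the same argument gives a mean-square bound (Proposition~\ref{prop:L2}).

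\medskip\noindent\textbf{Related Works.}
The proofs in \cite{WRR} and in its journal version \cite{WRR2} pass through convergence rates for individual eigenpairs. So do the bandlimited results of \cite{CNP,MFCN}. Pointwise consistency alone does not give such rates, because spurious low graph eigenvalues must also be excluded. This is done with interpolation maps and min-max arguments in \cite{CGT,CW22}. Our proof omits that whole stage.

Two works are closest in method. Levie et al.\ \cite{Levie} bound the error of a Lipschitz filter on a bandlimited signal by the consistency error of the Laplacian. Inequality \eqref{eq:lip}, which handles our low frequencies, is their idea. Cheng and Wu \cite{CW26} approximate the heat semigroup on bounded signals by telescoping a one-step comparison between the Gaussian and heat kernels, a comparison that goes back to Belkin and Niyogi \cite{BN}. For powers of the transition matrix they obtain a sharper rate, in the sup norm. Theorem~\ref{thm:step} is an energy version of their one-step estimate that needs no derivative bounds, and our proof of Theorem~\ref{thm:main}(b) uses their telescoping.

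The step that reaches general Lipschitz filters is to run the comparison backward in time on the low graph frequencies. It is a discrete form of Heinz's solution of the Sylvester equation, which also underlies the Davis-Kahan theorem \cite{BR}. Here the two spectral sets are separated by construction, so nothing has to be known about the graph eigenvalues. Splitting off a nearly constant part of the filter is familiar from \cite{WRR,RCR}.

\section{Preliminary definitions}

We first fix notation for filters on the two domains.

\subsection{Graph signals and graph filters}

A graph $\mathbf G_n$ with symmetric weights $w_{ij}\ge0$ has the positive semidefinite Laplacian $[\mathbf L\mathbf x]_i=\sum_jw_{ij}([\mathbf x]_i-[\mathbf x]_j)$. We write $\|\mathbf x\|_n^2=\frac1n\sum_i[\mathbf x]_i^2$ for the squared $L^2(\mathbf G_n)$ norm. A function $g:[0,\infty)\to\mathbb R$ defines the filter $g(\mathbf L)$, whose operator norm is at most $\sup|g|$. If $g$ is $A$-Lipschitz, expanding $\mathbf x$ in eigenvectors of $\mathbf L$ gives
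\begin{equation}\label{eq:lip}
\|g(\mathbf L)\mathbf x-g(\lambda)\mathbf x\|_n\le A\,\|(\mathbf L-\lambda)\mathbf x\|_n\qquad\text{for every }\lambda\ge0 .
\end{equation}

\subsection{Manifold signals and manifold filters}

Let $\M$ be a smooth, compact, connected $d$-dimensional submanifold of Euclidean space, without boundary. Let $V$ be its volume and $\mu$ its uniform probability measure. The norm and inner product of $L^2(\mu)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The LB operator has eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots\to\infty$ and smooth orthonormal eigenfunctions $\phi_i$. The heat operator $e^{-t\LB}$ has a smooth, symmetric, nonnegative kernel with integral one in each variable. In particular it does not increase $\|\cdot\|_\infty$.

As in \cite{WRR}, a manifold filter and its frequency response are
\[
\mathbf h(\LB)=\int_0^\infty\tilde h(t)e^{-t\LB}\dd t=\hat h(\LB),\qquad
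\hat h(\lambda)=\int_0^\infty\tilde h(t)e^{-t\lambda}\dd t .
\]
For the first integral to exist on constant signals, $H:=\int_0^\infty|\tilde h(t)|\dd t$ must be finite. Then $|\hat h|\le H$ and $\|\mathbf h(\LB)f\|_\infty\le H\|f\|_\infty$.

\section{Convergence of filtering through diffusion}

We construct the graph, compare the two diffusions, and then compare the two filters.

\subsection{The sampled graph}

Draw $x_1,\dots,x_n$ independently from $\mu$, with $n\ge2$, and put $[\Pn u]_i=u(x_i)$. Let $\Ln$ be the graph Laplacian with weights
\[
w_{ij}=\frac{\kappa(x_i,x_j)}{n\epsilon},\qquad
\kappa(x,y)=\frac{V}{(4\pi\epsilon)^{d/2}}\,e^{-|x-y|^2/4\epsilon},
\]
and let $\mathbf h(\Ln)=\hat h(\Ln)$. In \cite{WRR} the measure $\mu$ serves as both volume and sampling law, which is the case $V=1$. For other volumes, omitting the factor $V$ merely replaces $\LB$ by $\LB/V$ in the results.

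We assume throughout that $\epsilon\ge n^{-1/(d+4)}$. Since $\log n\le Cn^{1/(d+4)}$, this gives
\begin{equation}\label{eq:n}
\frac{\log n}{n}\le C\min\{\epsilon,\epsilon^{d+3}\}.
\end{equation}
Small $\epsilon$ also forces $n$ to be large, with $n\epsilon\ge1/\epsilon$. The positive constants $C$ and $\epsilon_0$ may change from line to line. They depend only on the embedded manifold and on the frequency threshold ($\lambda_K$ or $\beta$) in the statement at hand.

\subsection{Graph diffusion approximation of the heat flow}

Define the manifold shift, the graph shift and their one-step defect by
\[
S=e^{-\epsilon\LB},\qquad \Sn=\mathbf I-\epsilon\Ln,\qquad Du=\Sn\Pn u-\Pn Su .
\]

\begin{theorem}\label{thm:step}
Let $\epsilon\le\epsilon_0$ and let $u$ be a bounded signal. With probability at least $1-2n^{-4}$,
\begin{equation}\label{eq:step}
\|Du\|_n\le C\epsilon\,\langle u,(I-S)u\rangle^{1/2}+C\epsilon^{3/2}\|u\|_\infty .
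\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:step}.\end{proof}

The defect is thus of order $\epsilon$ for rough signals and of order $\epsilon^{3/2}$ for smooth ones. Heat flow smooths quickly enough that the defects along a whole diffusion sequence add up to $O(\sqrt\epsilon)$. This yields our substitute for spectral convergence.

\begin{theorem}\label{thm:leak}
Fix $K\ge1$ and let $\mathbf\Pi$ be the spectral projection of $\Ln$ onto $[0,\lambda_K]$. Let $\|f\|_\infty\le1$ and $r=f-\sum_{\lambda_i<8\lambda_K}\langle f,\phi_i\rangle\phi_i$. If $\epsilon\le\epsilon_0$, then with probability at least $1-n^{-2}$,
\[
\max_{\lambda_i<8\lambda_K}\|(\Ln-\lambda_i)\Pn\phi_i\|_n\le C\sqrt\epsilon
\qquad\text{and}\qquad
\|\mathbf\Pi\Pn r\|_n\le C\sqrt\epsilon .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:leak}.\end{proof}

The second bound comes from comparing decay rates. Heat flow damps $r$ at rate at least $8\lambda_K$, while graph diffusion damps $\mathbf\Pi\Pn r$ at rate at most $2\lambda_K$. The two flows agree up to the defects, so $\mathbf\Pi\Pn r$ must be small from the start.

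\subsection{Graph filter approximation of the manifold filter}

We use the class of filters from \cite{WRR}.

\begin{definition}[Lipschitz and $\alpha$-FDT filters]\label{def:fdt}
A filter is $A_h$-Lipschitz if $\hat h$ is. It is $\alpha$-FDT with tolerance $\gamma$ if the spectrum of $\LB$ is partitioned into $N$ cells, eigenvalues in different cells differ by more than $\alpha$, and $|\hat h(a)-\hat h(b)|\le\gamma$ whenever $a,b$ lie in the same cell.
\end{definition}

Given the partition, let $K\ge1$ be the first index such that every $\lambda_i$ with $i\ge K$ lies in an infinite cell.

Definition~\ref{def:fdt} constrains $\hat h$ only at eigenvalues of $\LB$. The proof in \cite{WRR} also applies the constraint at graph eigenvalues, and so treats the cells as frequency bands. The last band then contains $[\lambda_K,\infty)$, which is all we need from this second reading.

\begin{definition}[Band FDT filter]\label{def:band}
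An $\alpha$-FDT filter is band FDT if $|\hat h(a)-\hat h(b)|\le\gamma$ for all real $a,b\ge\lambda_K$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\epsilon\ge n^{-1/(d+4)}$ and $\|f\|_\infty\le1$. Let $\mathbf h$ be $A_h$-Lipschitz, with $A_h>0$, and $\alpha$-FDT with $N$ cells and tolerance $\gamma$. With probability at least $1-2n^{-2}$,
\begin{equation}\label{eq:main}
\|\mathbf h(\Ln)\Pn f-\Pn\mathbf h(\LB)f\|_n\le N\gamma+A_h\Omega_1\sqrt\epsilon+2H\sqrt{\frac{\log n}{n}} .
\end{equation}
Here, with $C$ depending only on $\M$ and $\lambda_K$:
\begin{itemize}
\item[(a)] if $\mathbf h$ is band FDT, then $\Omega_1=C$, and $N\gamma$ can be replaced by $\gamma$;
\item[(b)] under Definition~\ref{def:fdt} alone, $\Omega_1=CH/A_h$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Setting $\gamma=\Omega_2'\sqrt\epsilon/\alpha$ gives \eqref{eq:source} with $C_{gc}=2H$, for every value of $\Omega_2'$. At $\epsilon=n^{-1/(d+4)}$ the rate is $n^{-1/(2d+8)}$. The hypothesis $\alpha^2\gg\epsilon$ of \cite{WRR} is not needed, and repeated eigenvalues are allowed. Other bounded signals are covered by scaling. For unbounded signals the probability $1-2n^{-2}$ is not attainable, but the following holds.

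\begin{proposition}\label{prop:L2}
For a filter as in Theorem~\ref{thm:main}(a) and every $f\in L^2(\mu)$,
\[
\big(\mathbb E\|\mathbf h(\Ln)\Pn f-\Pn\mathbf h(\LB)f\|_n^2\big)^{1/2}\le(\gamma+CA_h\sqrt\epsilon)\,\|f\| .
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:L2}.\end{proof}

\section{Examples}\label{sec:examples}

The statement in \cite{WRR} does not normalize $f$, and it lists neither the filter nor the embedding among the things on which $\Omega_1$ and $C_{gc}$ depend. The examples below show that each qualification in Theorem~\ref{thm:main} is needed. They play no part in the proofs.

Let $\M=\mathbb R/\mathbb Z$ be the round circle of length one, with eigenvalues $4\pi^2j^2$. Unless stated otherwise there is one cell. We fix $\epsilon$ and $\gamma=\Omega_2'\sqrt\epsilon/\alpha>0$ and let $n\to\infty$, so the right side of \eqref{eq:source} stays bounded.

To construct filters, note that frequency responses approximate any compactly supported $C^1$ function uniformly, together with its derivative. Indeed, with $z=1/(1+\lambda)$, each $z^k$, $k\ge1$, is the response of $t^{k-1}e^{-t}/(k-1)!$, and Weierstrass's theorem applies to the derivative in $z$.

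\medskip\noindent\textbf{Finite energy is not enough.}
Take $\hat h=\gamma/(1+\lambda)$ and $f(x)=|x|^{-2/5}$ for $|x|\le1/2$. Then $f\in L^2$ and $\mathbf h(\LB)f$ is bounded. The mean of $\mathbf h(\Ln)\Pn f$ is $\gamma$ times the mean of $\Pn f$. For large $n$, with probability at least $n^{-7/4}>2n^{-2}$, some $|x_i|\le n^{-11/4}$. That mean is then at least $\gamma n^{1/10}$, so \eqref{eq:source} fails for any constants.

\medskip\noindent\textbf{$H$ cannot be replaced by $\sup|\hat h|$.}
The Rudin-Shapiro signs $\sigma_j$ \cite{Rudin} make $f=(5n)^{-1}\sum_{j=1}^{n^2}\sigma_j\cos2\pi jx$ satisfy $\|f\|_\infty\le1$. Choose a $\gamma$-Lipschitz response with $|\hat h|\le\gamma/2$ and $\sigma_j\hat h(4\pi^2j^2)\ge\gamma/4$ for $1\le j\le n^2$. Then $\mathbf h(\LB)f\ge\gamma n/40$ on $|x|\le1/(6n^2)$. A sample falls there with probability at least $1/(4n)$, and the error is then at least $\gamma\sqrt n/40-\gamma/2$.

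\medskip\noindent\textbf{In part (b), $\Omega_1$ must depend on the filter.}
The signal $f=\cos2\pi jx$ is an eigenfunction of $u\mapsto\epsilon^{-1}\int\kappa(\cdot,y)(u-u(y))\dd y$. Its eigenvalue $\theta$ tends to $\epsilon^{-1}\int\kappa(0,y)\dd y$ as $j\to\infty$. This limit is continuous in $\epsilon$ and diverges as $\epsilon\to0$. Hence, for some arbitrarily small $\epsilon$ and suitable $j$, the distance from $\theta$ to the spectrum of $\LB$ is at least $3$. Choose a $1$-Lipschitz response with $\hat h(\theta)\ge1$ and $|\hat h|\le\gamma/2$ on that spectrum. Hoeffding's inequality gives $\|(\Ln-\theta)\Pn f\|_n\to0$ in probability. By \eqref{eq:lip}, the error is at least $1/\sqrt2-\gamma/2-o(1)$, which is not $O(\sqrt\epsilon)$.

\medskip\noindent\textbf{The embedding matters.}
Coil the circle inside a ball of radius $\sqrt\epsilon$ in $\mathbb R^3$. This leaves $\LB$ unchanged, but all weights become comparable to $\epsilon^{-3/2}/n$, so all nonzero graph eigenvalues are comparable to $\epsilon^{-3/2}$. Use the three cells $\{0\}$, $\{4\pi^2\}$ and the rest. Take $f=\cos2\pi x$ and a $1$-Lipschitz response with $\hat h(4\pi^2)\ge1$ and $|\hat h|\le\gamma/2$ on $[16\pi^2,\infty)$. For small $\epsilon$ the error is again at least $1/\sqrt2-\gamma/2-o(1)$.

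\section{Conclusions}

The error bound of Wang, Ruiz and Ribeiro follows from the consistency of a single diffusion step. Lipschitz continuity controls the low frequencies of the signal, and a comparison of decay rates controls the high ones. No graph eigenvalue has to be located. For band FDT filters only the last band matters, so the factor $N$ can be removed.

\appendix
\section{Appendix}

We first state the classical facts that we use.

\medskip\noindent\emph{Heat kernel.}
Let $p(x,y)$ be the kernel of $S$ with respect to $\mu$, let $\rho$ be the geodesic distance from $x$ to $y$, and put $q=V(4\pi\epsilon)^{-d/2}e^{-\rho^2/4\epsilon}$. There is $\rho_0>0$ such that, uniformly for small $\epsilon$,
\begin{equation}\label{eq:heat}
p=q\,\big(1+O(\epsilon+\rho^2)\big)+O(\epsilon^2)\ \text{ if }\rho<\rho_0,
\qquad p\le C\epsilon^{-d/2}e^{-\rho^2/5\epsilon}\ \text{ everywhere}.
\end{equation}
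See \cite[Chapter~3]{Ros}, or \cite[Theorem~2.1]{CW22} for this form. Since $\M$ is compact and smoothly embedded, we also have $|x-y|^2=\rho^2+O(\rho^4)$ and $|x-y|\ge\rho/C$.

\medskip\noindent\emph{Concentration} \cite[Theorems~2.8 and~2.10]{BLM}.
Let $\bar Y$ be the mean of $m$ independent copies of $Y$, with $|Y|\le B$, and let $s>0$. Hoeffding's inequality gives $|\bar Y-\mathbb EY|\le B\sqrt{2s/m}$ with probability at least $1-2e^{-s}$. Bernstein's gives $\bar Y\le\mathbb EY+\sqrt{2s\,\mathbb EY^2/m}+Bs/(3m)$ with probability at least $1-e^{-s}$. Apply the latter to $Y=v(x_1)^2$ for a bounded signal $v$, use $\mathbb EY^2\le\|v\|_\infty^2\|v\|^2$, and complete the square. This gives
\begin{equation}\label{eq:sample}
\|\Pn v\|_n\le\|v\|+\|v\|_\infty\sqrt{\frac{s}{2n}}\qquad\text{with probability at least }1-e^{-s}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:step}}\label{app:step}

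Since $\int p(x,y)\dd\mu(y)=1$, we have $Du=\Pn b+\mathbf z$, where
\begin{align*}
b(x)&=\int(\kappa-p)(x,y)\,\big(u(y)-u(x)\big)\dd\mu(y),\\
[\mathbf z]_i&=\frac1n\sum_{j\ne i}\kappa(x_i,x_j)\big(u(x_j)-u(x_i)\big)-\int\kappa(x_i,y)\big(u(y)-u(x_i)\big)\dd\mu(y).
\end{align*}
Given $x_i$, the $n-1$ summands in $[\mathbf z]_i$ are independent, are bounded by $C\epsilon^{-d/2}\|u\|_\infty$, and have the integral as their mean. By Hoeffding's inequality, a union bound over $i$ and \eqref{eq:n}, with probability at least $1-n^{-4}$,
\[
\|\mathbf z\|_n\le C\epsilon^{-d/2}\|u\|_\infty\sqrt{\log n/n}\le C\epsilon^{3/2}\|u\|_\infty .
\]

To bound $b$, we show that for all $x$
\begin{equation}\label{eq:chi}
\int\frac{(\kappa-p)^2}{p+\epsilon}\dd\mu(y)\le C\epsilon^2 .
\end{equation}
Where $\rho>\epsilon^{1/3}$, both kernels are $O(\epsilon^2)$, so the integrand is $O(\epsilon^3)$. Where $\rho\le\epsilon^{1/3}$, we have $\kappa=q\,(1+O(\rho^4/\epsilon))$, and \eqref{eq:heat} gives
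\[
|\kappa-p|\le C\epsilon q\,(1+\rho^2/\epsilon)^2+C\epsilon^2,\qquad p+\epsilon\ge(q+\epsilon)/2 .
\]
There the integrand is at most $C\epsilon^2q\,(1+\rho^2/\epsilon)^4+C\epsilon^3$. In normal coordinates rescaled by $\sqrt\epsilon$, the integral of $q\,(1+\rho^2/\epsilon)^4$ is bounded by a fixed Gaussian moment. This proves \eqref{eq:chi}.

By Cauchy-Schwarz and \eqref{eq:chi},
\[
b(x)^2\le C\epsilon^2\int(p+\epsilon)\big(u(y)-u(x)\big)^2\dd\mu(y).
\]
Hence $\|b\|_\infty\le C\epsilon\|u\|_\infty$. Integrating in $x$ and using $\iint p\,(u(y)-u(x))^2=2\langle u,(I-S)u\rangle$ gives
\begin{equation}\label{eq:bias}
\|b\|\le C\epsilon\,\langle u,(I-S)u\rangle^{1/2}+C\epsilon^{3/2}\|u\| .
\end{equation}
Finally, by \eqref{eq:sample} with $s=4\log n$ and by \eqref{eq:n}, $\|\Pn b\|_n\le\|b\|+C\epsilon^{3/2}\|u\|_\infty$ with probability at least $1-n^{-4}$. \qed

\subsection{Proof of Theorem \ref{thm:leak}}\label{app:leak}

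We begin by summing the defects along a diffusion sequence.

\begin{lemma}\label{lem:sum}
Let $\beta>0$, $\epsilon\le\epsilon_0$ and $\|f\|_\infty\le1$. Put $r=f-\sum_{\lambda_i<\beta}\langle f,\phi_i\rangle\phi_i$ and $r_k=S^kr$. Then $\|r_k\|_\infty\le Ce^{-\beta\epsilon k}$ for all $k\ge0$, and with probability at least $1-2n^{-3}$,
\[
\sum_{k=0}^{n-1}e^{\beta\epsilon k/4}\,\|Dr_k\|_n\le C\sqrt\epsilon .
\]
\end{lemma}
\begin{proof}
Only finitely many modes were removed from $f$, so $\|r_k\|_\infty\le\|r\|_\infty\le C$. This gives the first claim for $\epsilon k\le1$. For $\epsilon k>1$, the boundedness of the kernel of $e^{-\LB}$ gives $\|r_k\|_\infty\le C\|e^{-(\epsilon k-1)\LB}r\|\le Ce^{-\beta\epsilon k}$.

On the modes present in $r$, the eigenvalues $z$ of $S$ lie in $[0,e^{-\beta\epsilon}]$. Since $(k+1)(1-z)z^k\le1-z^{k+1}\le1$ and $\|r\|\le1$,
\[
\langle r_k,(I-S)r_k\rangle\le\sup_z\,(1-z)z^{2k}\le\frac{e^{-\beta\epsilon k}}{k+1}.
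\]
Apply Theorem~\ref{thm:step} to the deterministic signals $r_0,\dots,r_{n-1}$. The sum is then at most
\[
C\sum_{k\ge0}e^{-\beta\epsilon k/4}\Big(\frac{\epsilon}{\sqrt{k+1}}+\epsilon^{3/2}\Big)
\le C\epsilon+C\sqrt\epsilon\int_0^\infty e^{-\beta t/4}\big(t^{-1/2}+1\big)\dd t\le C\sqrt\epsilon .\qedhere
\]
\end{proof}

Take $\beta=8\lambda_K$. Apply Lemma~\ref{lem:sum}, and apply Theorem~\ref{thm:step} to the finitely many $\phi_i$ with $\lambda_i<\beta$. The total failure probability is at most $2n^{-3}+Cn^{-4}\le n^{-2}$.

For these $\phi_i$ we have $\langle\phi_i,(I-S)\phi_i\rangle\le\epsilon\lambda_i$, so $\|D\phi_i\|_n\le C\epsilon^{3/2}$. The first bound of the theorem follows from the identity
\[
\epsilon(\lambda_i-\Ln)\Pn\phi_i=D\phi_i+(e^{-\epsilon\lambda_i}-1+\epsilon\lambda_i)\Pn\phi_i .
\]

For the second, put $a_k=\|\mathbf\Pi\Pn r_k\|_n$. The matrix $\Sn$ commutes with $\mathbf\Pi$. If $\epsilon\lambda_K\le1/2$, its eigenvalues on the range of $\mathbf\Pi$ are at least $1-\epsilon\lambda_K\ge e^{-\beta\epsilon/4}$. Since $\Sn\Pn r_k=\Pn r_{k+1}+Dr_k$,
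\begin{equation}\label{eq:rec}
e^{-\beta\epsilon/4}a_k\le\|\mathbf\Pi\Sn\Pn r_k\|_n\le a_{k+1}+\|Dr_k\|_n .
\end{equation}
Iterate this $n$ times. Lemma~\ref{lem:sum}, together with $a_n\le\|r_n\|_\infty$ and $n\epsilon\ge1/\epsilon$, gives
\[
a_0\le e^{\beta\epsilon n/4}a_n+\sum_{k=0}^{n-1}e^{\beta\epsilon(k+1)/4}\|Dr_k\|_n\le Ce^{-3\beta/(4\epsilon)}+C\sqrt\epsilon\le C\sqrt\epsilon .
\]
This is the second bound. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Write $E(g)=g(\Ln)\Pn f-\Pn g(\LB)f$. This is linear in $g$ and vanishes for constant $g$. In both parts we split $\hat h=c+g+\psi$, with $c$ constant and $\psi$ uniformly small. Bound the two terms of $E(\psi)$ separately, the second by \eqref{eq:sample} with $s=2\log n$. With probability at least $1-n^{-2}$,
\begin{equation}\label{eq:flat}
\|E(\psi)\|_n\le2\sup|\psi|+\|\psi(\LB)f\|_\infty\sqrt{\log n/n}.
\end{equation}

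\medskip\noindent\textbf{Part (a).}
Let $c$ be the midpoint of the range of $\hat h$ on $[\lambda_K,\infty)$. Let $\psi$ be $\hat h-c$ clipped to $[-\gamma/2,\gamma/2]$, and let $g=\hat h-c-\psi$. Then $g$ is $A_h$-Lipschitz and vanishes on $[\lambda_K,\infty)$, so $|g|\le A_h\lambda_K$. Since $g(\LB)f$ involves only modes below $\lambda_K$, we have $\|g(\LB)f\|_\infty\le CA_h$, and therefore $\|\psi(\LB)f\|_\infty\le2H+CA_h$. By \eqref{eq:flat} and \eqref{eq:n},
\[
\|E(\psi)\|_n\le\gamma+2H\sqrt{\log n/n}+CA_h\sqrt\epsilon .
\]

If $\epsilon>\epsilon_0$, then $\|E(g)\|_n\le CA_h\le CA_h\sqrt\epsilon$. Otherwise take $r$ as in Theorem~\ref{thm:leak}. Because $g(\LB)r=0$ and $g(\Ln)=g(\Ln)\mathbf\Pi$,
\[
E(g)=\sum_{\lambda_i<8\lambda_K}\langle f,\phi_i\rangle\big(g(\Ln)-g(\lambda_i)\big)\Pn\phi_i+g(\Ln)\mathbf\Pi\Pn r .
\]
By \eqref{eq:lip} and Theorem~\ref{thm:leak}, $\|E(g)\|_n\le CA_h\sqrt\epsilon$ with probability at least $1-n^{-2}$. Adding the two bounds proves (a). \qed

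\medskip\noindent\textbf{Part (b).}
This part uses Lemma~\ref{lem:sum} directly and does not need Theorem~\ref{thm:leak}. We show that $\|E(\hat h)\|_n\le N\gamma+CH\sqrt\epsilon$. The error never exceeds $2H$, so we may assume $\epsilon\le\epsilon_0$.

\smallskip\emph{The response between eigenvalues.}
Since $\hat h(\lambda)\to0$ as $\lambda\to\infty$, we have $|\hat h|\le\gamma$ on each infinite cell. Let $c=0$ if $N\ge2$. If $N=1$, let $c$ be the midpoint of the range of $\hat h$ on the spectrum. In both cases $|\hat h(\lambda_i)-c|\le N\gamma/2$ for $i\ge K$.

A standard test function bounds the gaps from above. Let $\chi\neq0$ be a smooth bump supported where the distance $\rho$ to a fixed point is smooth. Since $|\nabla\rho|=1$, the function $u=\chi e^{\mathrm i\omega\rho}$ satisfies $\|(\LB-\omega^2)u\|\le C(1+\omega)\|u\|$ for all $\omega\ge0$. So every $\omega^2$ is within $C(1+\omega)$ of the spectrum, and $\lambda_{i+1}-\lambda_i\le C\sqrt{\lambda_i}$ for $i\ge1$. As $|\hat h''(\lambda)|\le H/\lambda^2$, linear interpolation between consecutive eigenvalues gives
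\begin{equation}\label{eq:decay}
|\hat h(\lambda)-c|\le N\gamma/2+CH/\lambda
\end{equation}
for $\lambda\ge\lambda_K$. For $0<\lambda<\lambda_K$ the same bound follows from $|\hat h-c|\le2H$.

\smallskip\emph{The splitting.}
The function $(\hat h(\lambda)-c)e^{-\sqrt\epsilon\lambda}$ is a signed mixture of exponentials $e^{-t\lambda}$ with $t\ge\sqrt\epsilon$, of total absolute weight at most $2H$. By \eqref{eq:decay}, it differs from $\hat h-c$ by at most $N\gamma/2+CH\sqrt\epsilon$. Rounding $t$ up to a multiple of $\epsilon$ changes $e^{-t\lambda}$ by at most $\epsilon\lambda e^{-t\lambda}\le\sqrt\epsilon$. Thus $\hat h=c+g+\psi$, where
\[
g(\lambda)=\sum_{k\ge\epsilon^{-1/2}}c_ke^{-k\epsilon\lambda},\qquad\sum_k|c_k|\le2H,\qquad|\psi|\le N\gamma/2+CH\sqrt\epsilon .
\]
Also $\|\psi(\LB)f\|_\infty\le4H$, so \eqref{eq:flat} and \eqref{eq:n} give $\|E(\psi)\|_n\le N\gamma+CH\sqrt\epsilon$.

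\smallskip\emph{The bound on $E(g)$.}
By \eqref{eq:chi} and Cauchy-Schwarz, $\int\kappa(x,y)\dd\mu(y)\le1+C\epsilon$. By Hoeffding's inequality and \eqref{eq:n}, with probability at least $1-n^{-4}$, all the sums $\frac1n\sum_j\kappa(x_i,x_j)$ are then at most $3/2$. The Gaussian matrix $[\kappa(x_i,x_j)]$ is positive semidefinite, so the spectrum of $\epsilon\Ln$ lies in $[0,3/2]$. On this interval $|1-x|\le1$ and $|e^{-kx}-(1-x)^k|\le C/k$.

Apply Lemma~\ref{lem:sum} with $\beta=\lambda_1$. Since $D$ annihilates constants,
\[
\Sn^k\Pn f-\Pn S^kf=\sum_{j<k}\Sn^{k-1-j}Dr_j .
\]
Therefore, for all $k\ge\epsilon^{-1/2}$,
\[
\|e^{-k\epsilon\Ln}\Pn f-\Pn S^kf\|_n\le\frac Ck+\sum_{j<n}\|Dr_j\|_n+\sum_{j\ge n}2\|r_j\|_\infty\le C\sqrt\epsilon ,
\]
where the last sum is at most $C\epsilon^{-1}e^{-\beta/\epsilon}$. Hence $\|E(g)\|_n\le CH\sqrt\epsilon$. The total failure probability is at most $n^{-2}+2n^{-3}+n^{-4}\le2n^{-2}$. \qed

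\subsection{Proof of Proposition \ref{prop:L2}}\label{app:L2}

Let $\|f\|\le1$ and use the norm $\|\mathbf x\|_*=(\mathbb E\|\mathbf x\|_n^2)^{1/2}$. The identity $\|\Pn v\|_*=\|v\|$ replaces \eqref{eq:sample}. In Appendix~\ref{app:step}, computing second moments conditionally on $x_i$ gives $\|\mathbf z\|_*^2\le C\epsilon^{-d}\|u\|^2/n\le C\epsilon^4\|u\|^2$. Together with \eqref{eq:bias}, this proves \eqref{eq:step} for every $u\in L^2(\mu)$, with $\|\cdot\|_*$ in place of $\|\cdot\|_n$ and $\|u\|$ in place of $\|u\|_\infty$.

Since $\|r_k\|\le e^{-\beta\epsilon k}$, Lemma~\ref{lem:sum} holds with the same replacements. Inequalities \eqref{eq:lip} and \eqref{eq:rec} hold for every sample, so the proofs of Theorem~\ref{thm:leak} and of part (a) give $\|E(g)\|_*\le CA_h\sqrt\epsilon$. Finally, $\|E(\psi)\|_*\le2\sup|\psi|\le\gamma$. \qed

\end{document}
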